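\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[width=15cm,height=22cm]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\bpf}{\noindent{\sc Proof} : }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root Law for Stability under\\ Weak Equivalence of Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two regularized learning algorithms are weakly equivalent, in the sense of Audiffren and Kadri, when they differ by a data-dependent change of the regularization parameter. Such algorithms share a regularization path, and we determine how much algorithmic stability can be recovered from the stability of that path. If the paths of a kernel machine on neighbouring training sets are bounded and $\delta$-close, some weakly equivalent algorithm is $O(\sqrt\delta)$-stable. Our main result is that the square root is unavoidable. We construct a class of training sets of size $n$ on which neighbouring paths of kernel ridge regression are $O(1/n)$-close, while no weakly equivalent algorithm has stability $o(1/\sqrt n)$. For the Lasso, the same construction gives a constant lower bound.
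\end{abstract}

\section{Introduction}

A regularized learning algorithm makes two choices. It attaches to each training set a curve of hypotheses, the regularization path, and it labels the points of this curve by a parameter $\lambda$. The methods of Tikhonov, Ivanov and Morozov agree on the first choice and differ on the second. So do kernel ridge regression (KRR) and $m$-power regularized least squares regression (M-RLSR) with $m>1$. Audiffren and Kadri~\cite{AK} call two algorithms \emph{weakly equivalent} when they differ only by such a relabelling. They show that a relabelling can destroy uniform stability, and they propose regularity conditions on it under which stability is transferred.

Can a bad labelling always be repaired? More precisely, suppose that changing one training example moves the path, as a curve, by at most $\delta$. Is there a weakly equivalent algorithm whose output, at each fixed $\lambda$, moves by $O(\delta)$? The hypothesis is necessary for $\delta$-stability, and it does not mention the labelling. A positive answer would therefore be the strongest transfer theorem one could ask for: the best stability in an equivalence class could be read off from any of its members.

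We show that the answer is negative, and we find the exact loss. The paths of two neighbouring training sets can be synchronized with each other, but these synchronizations need not be compatible around a closed chain of training sets. We build a chain along which two groups of features exchange the order in which they are fitted. Every labelling must then slide a long way along the path in few steps.

Our contributions are as follows. \textbf{1)} We define path stability, which is invariant under weak equivalence (Section~\ref{sec:def}). \textbf{2)} We show that path stability $\delta$ yields stability $O(\sqrt\delta)$ after an explicit relabelling, and that more can be gained by leaving the path slightly (Section~\ref{sec:upper}). \textbf{3)} We prove matching lower bounds (Section~\ref{sec:lower}). For KRR, on a class of training sets with path stability $O(1/n)$, an algorithm that stays within $\eps$ of a weakly equivalent one has optimal stability of order
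$$\min\Big(\frac1{\sqrt n},\ \frac1{n\eps}\Big),\qquad 0\le\eps\le\frac1{40\sqrt{\log n}}.$$
For the Lasso the lower bound is a constant. For a suitable convex loss, the gap between $1/n$ and $1/\sqrt n$ occurs on the class of all training sets of the given size.

\section{Notations and Background}\label{sec:not}

Training sets are finite multisets of examples, $\z$ is the set of all of them, and $\h$ is a Banach space of hypotheses. Two training sets are \emph{neighbours} if they differ by one insertion, deletion or replacement, that is, if they are at distance one in the generalized Hamming metric of~\cite{AK}. We write $x_+=\max(x,0)$ and $[x]=\min(x_+,1)$. The letter $C$ denotes absolute constants.

A regularized algorithm is a map $\A:\R_+^*\times\z\to\h$. Its \emph{path} on $Z$ is the curve $\A(\cdot,Z)$, run as $\lambda$ decreases, and $\Pi_Z$ is the image of this curve. Following~\cite[Definition~3.3]{AK}, $\B$ is \emph{weakly equivalent} to $\A$ if $\B(\lambda,Z)=\A(\Phi(\lambda,Z),Z)$, where each $\Phi(\cdot,Z)$ is a bijection of $\R_+^*$. A \emph{kernel machine} is an algorithm
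$$\A(\lambda,Z)=\arg\min_{f\in\h}\ \frac1{|Z|}\sum_{z\in Z}c(f,z)+\lambda\|f\|^2,$$
where $\h$ is a separable Hilbert space and each $c(\cdot,z):\h\to\R$ is convex and continuous. KRR is the case $c(f,(x,y))=(y-f(x))^2$. The Lasso has the same loss, with linear hypotheses and the penalty $\lambda\|f\|_1$.

We measure stability in norm. For linear hypotheses, inputs in the dual unit ball and $|y|\le1$, a difference of squares gives
\begin{equation}\label{eq:loss}
2\|f-g\|\le\sup_{x,y}\big|(y-f(x))^2-(y-g(x))^2\big|\le(2+\|f\|+\|g\|)\,\|f-g\|.
\end{equation}
Our results on KRR and the Lasso therefore hold, up to constants, for the stability of the square loss as well.

The \emph{Fr\'echet distance} between continuous curves on compact intervals is $d_F(P,Q)=\inf_\phi\sup_s\|P(s)-Q(\phi(s))\|$, where $\phi$ ranges over orientation-preserving homeomorphisms. It satisfies the triangle inequality, and it vanishes if one curve is a continuous monotone reparametrization of the other. We apply it only to paths that extend continuously to $\lambda\in[0,\infty]$.

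Uniform stability is due to Bousquet and Elisseeff~\cite{BE}. Its consequences for generalization are now known sharply~\cite{BKZ,NN}, and its cost in statistical accuracy is studied in~\cite{CLB}. Work on equivalent formulations has treated particular labellings. Rifkin~\cite[Chapter~5]{Rifkin} showed that the Tikhonov and Ivanov methods have different stability properties, and~\cite{AK,AK2} bound the stability of M-RLSR. In these comparisons the equivalence class contains a stable member. Xu, Caramanis and Mannor~\cite{XCM} proved that the Lasso is unstable, using duplicated features and the resulting non-unique solutions. In our examples the solutions are unique, neighbouring paths are close, and the lower bound covers the whole equivalence class.

The closest geometric results are those of Morse~\cite{Morse} and of Hoehn, Oversteegen and Tymchatyn~\cite{HOT}, who construct parametrizations that depend continuously on the underlying curve. Theorem~\ref{th:upper} is a quantitative use of their idea of replacing arc length by a more robust quantity. Its Hilbert space part rests on an inequality of the kind that makes metric projections $\frac12$-H\"older in the convex set~\cite{Daniel}. Theorem~\ref{th:smooth} adapts the Steiner point, a classical Lipschitz selector (see~\cite{PY}). We know of no earlier lower bound that holds for all parametrizations of a stable family of regularization paths.

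\section{Stability of Algorithms and Stability of Paths}\label{sec:def}

Throughout, $\D\subset\z$ is a class of training sets.

\begin{definition}(Stability).
$\A$ is $\beta$-stable on $\D$ if $\|\A(\lambda,Z)-\A(\lambda,Z')\|\le\beta$ for all $\lambda>0$ and all neighbours $Z,Z'\in\D$.
\end{definition}

\begin{definition}(Path Stability).
$\A$ is $\delta$-path stable on $\D$ if, for all neighbours $Z,Z'\in\D$, there is a map $\phi:\R_+^*\to\R_+^*$ such that $\|\A(\lambda,Z)-\A(\phi(\lambda),Z')\|\le\delta$ for all $\lambda$. It is monotonically $\delta$-path stable if $\phi$ can be taken to be an increasing bijection.
\end{definition}

\begin{definition}(Approximate Equivalence).
$\CC$ is $\eps$-weakly equivalent to $\A$ if some $\B$ weakly equivalent to $\A$ satisfies $\|\CC(\lambda,Z)-\B(\lambda,Z)\|\le\eps$ for all $\lambda$ and $Z$.
\end{definition}

\begin{proposition}
If some algorithm weakly equivalent to $\A$ is $\delta$-stable on $\D$, or only $\delta$-path stable on $\D$, then $\A$ is $\delta$-path stable on $\D$.
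\end{proposition}

\bpf Stability implies path stability. The latter depends only on the sets $\Pi_Z$, which weakly equivalent algorithms share. \epf

Our $\beta$ is uniform in $\lambda$. To consider only $\lambda>\lambda_0$ for a kernel machine, one adds $\lambda_0\|f\|^2$ to the loss. The definition in~\cite{AK} asks instead that $\beta(n,\lambda)\to0$ for each fixed $\lambda$. This is too weak for our question, because a relabelling can push the instability to infinity.

\textbf{Example:} Let $\h=\R$, $n=|Z|$ and $g(x)=(1-|x-2|)_+$. Put $\A(\lambda,Z)=(-1)^ng(\lambda)$ and $\B(\lambda,Z)=(-1)^ng(\lambda-\log n)$. Then $\B(\lambda,Z)=0$ once $\log n\ge\lambda$, whereas $\A(2,Z)=(-1)^n$. Yet $\A(\lambda,Z)=\B(\lambda+[\lambda]\log n,Z)$. Both algorithms are $1$-Lipschitz in $\lambda$, and the relabelling changes by $O(1/n)$ between neighbours. So the transfer result~\cite[Proposition~4.7]{AK} also needs some uniformity in $\lambda$.

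\section{Consequences of Path Stability}\label{sec:upper}

We relabel each path by a clock that dominates squared displacements and varies little between neighbours.

\begin{lemma}\label{lem:clock}
Let $h>0$. For each $Z\in\D$, let $\omega_Z:\R_+^*\to\R_+$ be bounded, continuous and nonincreasing, with limit $0$ at infinity, and such that
$$\|\A(\lambda,Z)-\A(\mu,Z)\|^2\le|\omega_Z(\lambda)-\omega_Z(\mu)|\quad\text{for all }\lambda,\mu.$$
Suppose that $\A$ is $\delta$-path stable on $\D$, through maps $\phi$ that satisfy $|\omega_Z(\lambda)-\omega_{Z'}(\phi(\lambda))|\le h$. Then some algorithm weakly equivalent to $\A$ is $(\delta+\frac32\sqrt h)$-stable on $\D$.
\end{lemma}

\bpf Let $\Omega_Z=\sup\omega_Z$ and $\zeta=h/8$. The function $\mu\mapsto\omega_Z(\mu)+\zeta/(1+\mu)$ is a decreasing bijection onto $(0,\Omega_Z+\zeta)$. Let $\Phi(\lambda,Z)$ be the point where it equals $(\Omega_Z+\zeta)/(1+\lambda)$, and let $\Phi(\lambda,Z)=\lambda$ for $Z\notin\D$. This defines a weakly equivalent algorithm $\B$.

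The value $\omega_Z(\Phi(\lambda,Z))$ is within $\zeta$ of $\Omega_Z/(1+\lambda)$, and neighbours satisfy $|\Omega_Z-\Omega_{Z'}|\le h$. Hence
\begin{equation}\label{eq:sync}
|\omega_Z(\Phi(\lambda,Z))-\omega_{Z'}(\Phi(\lambda,Z'))|\le5h/4.
\end{equation}
With $\mu=\phi(\Phi(\lambda,Z))$, we get $|\omega_{Z'}(\mu)-\omega_{Z'}(\Phi(\lambda,Z'))|\le9h/4$. So $\A(\mu,Z')$ is within $\delta$ of $\B(\lambda,Z)$ and within $\frac32\sqrt h$ of $\B(\lambda,Z')$. \epf

\begin{theorem}\label{th:upper}
Let $\delta,R,L>0$.
\begin{enumerate}
\item[(a)] Let $\A$ be a kernel machine that is $\delta$-path stable on $\D$, with paths on $\D$ in the ball of radius $R$. Then some weakly equivalent algorithm is $(\delta+3\sqrt{R\delta})$-stable on $\D$.
\item[(b)] Let $\A$ be any algorithm that is monotonically $\delta$-path stable on $\D$, with paths on $\D$ continuous and of length at most $L$. Then some weakly equivalent algorithm is $(\delta+3\sqrt{L\delta})$-stable on $\D$.
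\end{enumerate}
\end{theorem}

\bpf (a) Let $f=\A(\lambda,Z)$ and $g=\A(\mu,Z)$. The vectors $-2\lambda f$ and $-2\mu g$ are subgradients of the empirical risk at $f$ and $g$. Thus $\langle\mu g-\lambda f,f-g\rangle\ge0$, which can be rewritten as
\begin{equation}\label{eq:pyth}
(\lambda+\mu)\|f-g\|^2\le(\lambda-\mu)(\|g\|^2-\|f\|^2).
\end{equation}
So $\omega_Z=\|\A(\cdot,Z)\|^2$ is nonincreasing, continuous and dominates squared displacements. It tends to $0$ at infinity, since comparing $f$ with $0$ gives $\lambda\|f\|\le\|\xi\|$ for any subgradient $\xi$ of the risk at $0$. Lemma~\ref{lem:clock} applies with $h=2R\delta$.

(b) Let $\omega_Z(\lambda)$ be the supremum of $\sum_ix_i^2$, where $x_i=\|\A(\lambda_i,Z)-\A(\lambda_{i+1},Z)\|$, over finite sequences $\lambda\le\lambda_0\le\lambda_1\le\cdots$. Let $\lambda<\mu$. Prepending $\lambda,\mu$ to a sequence in $[\mu,\infty)$ shows that $\omega_Z(\lambda)-\omega_Z(\mu)\ge\|\A(\lambda,Z)-\A(\mu,Z)\|^2$. Replacing each $\lambda_i$ by $\max(\lambda_i,\mu)$ shows that $\omega_Z(\lambda)-\omega_Z(\mu)$ is at most $2L$ times the length of the path over $[\lambda,\mu]$. So $\omega_Z$ is continuous. It tends to $0$ at infinity, being at most the squared length over $[\lambda,\infty)$.

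An increasing $\phi$ sends a sequence for $Z$ to a sequence for $Z'$ with increments $x_i'\ge x_i-2\delta$. Then $x_i'^2\ge x_i^2-4\delta x_i$, and $\sum_ix_i\le L$. The same holds for $\phi^{-1}$, so Lemma~\ref{lem:clock} applies with $h=4L\delta$. \epf

\begin{remark}
The clock in (a) is the norm, so the resulting algorithm is essentially Ivanov's method with a relative radius. The argument is also local. If one solution $f\in\Pi_Z$ of norm $r$ is within $\delta$ of $\Pi_{Z'}$, then by~\eqref{eq:pyth} it is within $\delta+\sqrt{\delta(2r+\delta)}$ of the point of norm $r$ on $\Pi_{Z'}$, when there is one.
\end{remark}

Allowing the output to leave the path improves the bound.

\begin{theorem}\label{th:smooth}
Under the hypotheses of Theorem~\ref{th:upper}(a), let $\delta\le R$ and $\eps>0$. Some algorithm $\eps$-weakly equivalent to $\A$ is $\beta$-stable on $\D$ with
$$\beta\le C\delta\Big(\frac R\eps+\sqrt{\log(eR/\delta)}\Big).$$
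\end{theorem}

\bpf See Appendix~\ref{app:smooth}. \epf

\section{Case Study: KRR and the Lasso}\label{sec:lower}

We now show that these bounds cannot be improved, already for KRR with the linear kernel.

\begin{theorem}\label{th:krr}
Let $n\ge100$. There is a finite class $\D$ of training sets of size $n$, with inputs in the Euclidean unit ball of dimension at most $n$ and labels in $[-1,1]$, such that:
\begin{enumerate}
\item[(i)] KRR is monotonically $10/n$-path stable on $\D$, with paths in the ball of radius $2$.
\item[(ii)] For each proper subclass of $\D$, some algorithm weakly equivalent to KRR is $10/n$-stable on that subclass.
\item[(iii)] If $0\le\eps\le1/40$ and an algorithm $\eps$-weakly equivalent to KRR is $\beta$-stable on $\D$, then
$$\beta(\beta+\eps)\ge10^{-5}/n.$$
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{th:upper}(a) and~\ref{th:smooth}, this gives the rate stated in the introduction. In particular, an $O(1/n)$-stable algorithm must be at constant distance from every relabelling of KRR. The proof takes the next three subsections.

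\subsection{Two Blocks in Either Order}

\textbf{Notation.} Let $K\ge40$. In this section $\h$ contains $\R^K\times\R^K$ isometrically, with the $\ell_2$ or the $\ell_1$ norm. The two factors are called \emph{blocks}, and $(e_j)$ is the canonical basis. Let $\Gamma:[0,K]\to\R^K$ be continuous, with $\Gamma(0)=0$ and $\|\Gamma\|\le4/3$. Let $\psi$ be a nondecreasing function such that
$$|s-t|\le\psi(\|\Gamma(s)-\Gamma(t)\|)\quad\text{for all }s,t.$$
For \emph{amplitudes} $u,v\in[0,1]$, define two curves on $[0,2K]$ by
\begin{align*}
P^+_{u,v}(s)&=\big(u\,\Gamma(\min(s,K)),\ v\,\Gamma((s-K)_+)\big),\\
P^-_{u,v}(s)&=\big(u\,\Gamma((s-K)_+),\ v\,\Gamma(\min(s,K))\big).
\end{align*}
They run through the two blocks in opposite orders. We have
\begin{equation}\label{eq:models}
d_F(P^\pm_{u,v},P^\pm_{u',v'})\le\tfrac43(|u-u'|+|v-v'|),\qquad d_F(P^+_{u,v},P^-_{u,v})=0\ \text{ if }uv=0.
\end{equation}
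A training set \emph{has model} $P$ if its path is at Fr\'echet distance less than $1/K$ from $P$.

\begin{definition}(Swap).
$\A$ has a swap of length $T$ in $\D$ if two sets $Z^+,Z^-$, with models $P^+_{1,1}$ and $P^-_{1,1}$, are joined in $\D$ by two chains of at most $T$ steps between neighbours, where every set of the first chain has a model with $u=1$, and every set of the second has a model with $v=1$.
\end{definition}

\begin{lemma}\label{lem:swap}
Suppose that $\A$ has a swap of length $T$ in $\D$, and that $\CC$ is $\eps$-weakly equivalent to $\A$ and $\beta$-stable on $\D$. Put $\eps'=\eps+1/K$. Then, for every integer $k\ge1$,
$$K/2\le\lceil T/k\rceil\,\psi(k\beta+2\eps').$$
\end{lemma}

\bpf Take any $s_0\in[K/2,3K/2]$. Since relabellings are onto, there is a $\lambda$ such that $\CC(\lambda,Z^+)$ is within $\eps'$ of $P^+_{1,1}(s_0)$. Fix this $\lambda$. For each $Z$ on either chain, choose a point $(u\Gamma(s_Z),v\Gamma(t_Z))$ of its model within $\eps'$ of $\CC(\lambda,Z)$. Make the same choices for both chains at $Z^+$ and $Z^-$, and choose $P^+_{1,1}(s_0)$ at $Z^+$.

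Then $s_{Z^+}\ge K/2$ and $t_{Z^+}\le K/2$. By the form of $P^-_{1,1}$, either $s_{Z^-}=0$ or $t_{Z^-}=K$. In the first case, $s_Z$ changes by at least $K/2$ along the first chain. On that chain $u=1$, so two sets at most $k$ steps apart satisfy $\|\Gamma(s_Z)-\Gamma(s_{Z'})\|\le k\beta+2\eps'$. Cutting the chain into at most $\lceil T/k\rceil$ such pieces gives the bound. In the second case, the same argument applies to $t_Z$ on the second chain. \epf

\begin{remark}
The instability is not confined to an exceptional $\lambda$. The proof applies to any deterministic rule that selects a point on each path, provided that on the single set $Z^+$ it selects from the middle half.
\end{remark}

In the Euclidean case we use the \emph{staircase} $\Gamma(s)=K^{-1/2}\sum_{j=1}^K[s-j+1]\,e_j$.

\begin{lemma}\label{lem:stair}
In Lemma~\ref{lem:swap}, let $\Gamma$ be the staircase, $T=10K$ and $\eps\le1/40$. Then $\beta(\beta+\eps)\ge10^{-5}/K$.
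\end{lemma}

\bpf For $s<t$, the vector $\xi=\sqrt K(\Gamma(t)-\Gamma(s))$ has entries in $[0,1]$ with sum $t-s$, and all but two of them are $0$ or $1$. Hence $t-s\le\|\xi\|^2+\sqrt2\|\xi\|$, and we may take $\psi(x)=Kx(x+\sqrt{2/K})$.

We may assume $\beta>0$. Let $k=\lceil\eps'/\beta\rceil$ and $x=k\beta+2\eps'$. Then $x\le3k\beta$ and $x\le\beta+3\eps'$. If $k>T$, then $\beta<\eps'\le1/20$, so $x\le1/5$ and $\psi(x)<K/2$. This contradicts Lemma~\ref{lem:swap}. Therefore $k\le T$ and $\lceil T/k\rceil\le20K/k$. Since $3/K+\sqrt{2/K}\le2/\sqrt K$, the lemma gives
$$\frac12\le\frac{20K}k\cdot3k\beta\,\Big(3\beta+3\eps+\frac2{\sqrt K}\Big)\le180X+120\sqrt X,\qquad X=K\beta(\beta+\eps).$$
This forces $X\ge10^{-5}$. \epf

\subsection{A Cycle of Training Sets}\label{sec:cycle}

We need a short swap along which the path moves slowly. A \emph{configuration} gives each block an amplitude and $r$ \emph{exponents} $p_1<\dots<p_r$ in $\{1,\dots,3r\}$. Small exponents will correspond to heavy examples, which are fitted first. The model of a configuration is $P^+_{u,v}$ if all exponents of the first block are below all those of the second, and $P^-_{u,v}$ otherwise.

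A block is at \emph{level} $l\in\{0,1,2\}$ if its exponents are $lr+1,\dots,lr+r$. Write $(l,l';u,v)$ for the configuration with these levels and amplitudes. Consider the sequence
\begin{equation}\label{eq:half}
(0,1;1,1)\to(0,1;1,0)\to(2,1;1,0)\to(2,1;1,1)\to(2,0;1,1)\to(1,0;1,1).
\end{equation}
An amplitude is changed in $K$ moves of size $1/K$. A level is changed in $r$ moves, one exponent at a time. We start from $p_r$ when the level rises and from $p_1$ when it falls, so that the exponents remain increasing. Thus~\eqref{eq:half} takes $2K+3r$ moves, keeps $u=1$, and leads from the model $P^+_{1,1}$ to the model $P^-_{1,1}$.

Exchanging the roles of the blocks gives a sequence from $(1,0;1,1)$ back to $(0,1;1,1)$ that keeps $v=1$. The interior configurations of~\eqref{eq:half} are distinct, and have $v<1$ or model $P^-_{1,1}$. Those of its mirror image have $u<1$ or model $P^+_{1,1}$. The two sequences therefore form a simple cycle. On this cycle:
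\begin{itemize}
\item one amplitude equals $1$, and exponents change only in a block of amplitude $1$;
\item whenever $uv\ne0$, all exponents of one block are below all those of the other;
\item by~\eqref{eq:models}, consecutive models are at Fr\'echet distance at most $4/(3K)$.
\end{itemize}

\begin{lemma}\label{lem:cycle}
Let $\A$ be linear KRR or the Lasso. To the $i$-th configuration of the cycle, attach a multiset $S_i$ of fewer than $n$ examples with labels in $[0,1]$. Suppose that the $S_i$ are distinct, that $S_i$ and $S_{i+1}$ differ by one replacement, and that $S_i$ has the model of its configuration. Then there is a finite class $\D$ of training sets of size $n$ in which $\A$ has a swap of length $4K+6r$, and on which $\A$ is monotonically $4/K$-path stable. On each proper subclass of $\D$, some weakly equivalent algorithm is $4/K$-stable.
\end{lemma}

\bpf Adding examples with input $0$ only rescales $\lambda$, so it preserves models. Choose distinct labels $y_i\in(-1,0)$. Let $\D$ consist of the sets $S_i\cup\{(0,y_i)\}$ and $S_{i+1}\cup\{(0,y_i)\}$, completed to size $n$ by copies of $(0,0)$. Two of these sets are neighbours exactly when they have the same $y_i$ or the same $S_i$. The neighbour graph of $\D$ is thus a cycle, whose two halves form the swap.

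Neighbouring paths are at Fr\'echet distance at most $4/(3K)+2/K<4/K$, which gives the increasing bijections $\phi$. The neighbour graph of a proper subclass has no cycle. In each of its components, keep the labelling of one set and propagate it by composing the maps $\phi$. The resulting algorithm is $4/K$-stable on the subclass. \epf

\subsection{Realization by KRR}

\begin{lemma}\label{lem:diag}
Let $0<\tau<1$, let $w$ be a vector, and let $D$ be diagonal with entries $d_j=\tau^{q_j}$, where the integers $q_j$ are distinct on the support of $w$. As $\mu$ decreases from $\infty$ to $0$, the curve $(D+\mu)^{-1}Dw$ is within Fr\'echet distance $\sqrt\tau\|w\|$ of the polygon that moves the coordinates from $0$ to $w_j$ one at a time, in order of increasing $q_j$.
\end{lemma}

\bpf Let $\alpha=\sqrt\tau/(1+\sqrt\tau)$ and $\chi(x)=[(x-\alpha)/(1-2\alpha)]$, so that $|\chi(x)-x|\le\sqrt\tau$ on $[0,1]$. Replace each coordinate $w_jd_j/(d_j+\mu)$ by $w_j\,\chi(d_j/(d_j+\mu))$. The new coordinate moves from $0$ to $w_j$ while $\mu$ crosses $[d_j\sqrt\tau,d_j/\sqrt\tau]$, and it is constant elsewhere. On the support of $w$ these intervals have disjoint interiors, so the new curve parametrizes the polygon. \epf

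\noindent{\sc Proof of Theorem~\ref{th:krr}} : Take $r=K=\lfloor n/2\rfloor-1$ and let $\Gamma$ be the staircase. For a configuration of the cycle, list the exponents of the two blocks as $p_1,\dots,p_{2K}$. Put
$$d_j=\tau^{3K+p_j},\qquad D=\mathrm{diag}(d_j),\qquad w_{u,v}=K^{-1/2}(u,\dots,u,v,\dots,v)\in\R^{2K}.$$
Attach to this configuration the $2K+1$ examples
$$\big(\sqrt{d_j}\,e_j,\ \sqrt{d_j/K}\big),\quad 1\le j\le2K,\qquad\text{and}\qquad(x_0,1),\quad x_0=D(w_{u,v}-w_{1,1}).$$
They determine the configuration. A change of amplitude alters only $x_0$. A change of exponent alters only one of the first $2K$ examples, because $x_0$ vanishes on a block of amplitude~$1$.

With $\mu=(2K+1)\lambda$, the KRR solution $f$ satisfies
$$(D+x_0x_0^\top+\mu)f=Dw_{1,1}+x_0=Dw_{u,v}.$$
Let $f^0=(D+\mu)^{-1}Dw_{u,v}$. We have $\|f^0\|\le\sqrt2$, $\|x_0\|\le\tau^{3K+1}$ and $d_j\ge\tau^{6K}$. Hence, for every $\mu$,
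$$\|f-f^0\|=\|(D+x_0x_0^\top+\mu)^{-1}x_0x_0^\top f^0\|\le\sqrt2\,\tau^2.$$
By Lemma~\ref{lem:diag}, the path is within Fr\'echet distance $\sqrt2(\sqrt\tau+\tau^2)$ of the model of the configuration. For $\tau=K^{-4}$ this is less than $1/K$, and $\|f\|\le2$.

Lemma~\ref{lem:cycle} now gives (i) and (ii), since $4/K\le10/n$. It also gives a swap of length $10K$, so Lemma~\ref{lem:stair} gives (iii). \epf

\subsection{The Lasso, and Unrestricted Training Sets}

By~\eqref{eq:pyth}, a path of a kernel machine in the unit ball can make $K$ consecutive moves of equal size only if that size is at most $K^{-1/2}$. This is the source of the square root. Lasso paths obey no such constraint, and they are known to oscillate~\cite{MY}. A block with $K$ moves of constant size yields the following result.

\begin{theorem}\label{th:lasso}
Let $n\ge100$ and $\h=(\R^{2n},\|\cdot\|_1)$. There is a finite class $\D$ of training sets of size $n$, with $\|x\|_\infty\le1$ and $|y|\le1$, such that:
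\begin{enumerate}
\item[(i)] On $\D$, the Lasso has unique solutions and is monotonically $4/n$-path stable. Its paths lie in the ball of radius $3$ and have length at most $6n$.
\item[(ii)] For each proper subclass of $\D$, some algorithm weakly equivalent to the Lasso is $4/n$-stable on that subclass.
\item[(iii)] If an algorithm $\eps$-weakly equivalent to the Lasso is $\beta$-stable on $\D$, then $\beta+2\eps\ge1/40$.
\end{enumerate}
\end{theorem}

\bpf See Appendix~\ref{app:lasso}. \epf

So no analogue of Theorem~\ref{th:upper}(a) holds for the Lasso, with any dimension-free modulus in place of the square root. The example also shows that Theorem~\ref{th:upper}(b) is sharp. It has $\beta\ge\sqrt{L\delta}/200$ with $L/\delta$ arbitrarily large, and scaling the labels scales $L$, $\delta$ and $\beta$ by the same factor.

Theorems~\ref{th:krr} and~\ref{th:lasso} concern particular classes of training sets. Some restriction is needed there, since a single example in a new direction can move the end of a least squares path by a constant. For general convex losses the restriction can be removed.

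\begin{theorem}\label{th:all}
Let $n\ge100$, and let $\D$ be the class of all training sets of size $n$ or $n-1$ over the example space $\{-1,1\}^2$. There is a kernel machine on $\R^{2n+2}$ that is monotonically $50/n$-path stable on $\D$, with paths on $\D$ in the ball of radius $2$, and for which conclusion (iii) of Theorem~\ref{th:krr} holds.
\end{theorem}

\bpf See Appendix~\ref{app:all}. \epf

\section{Conclusion}

Weak equivalence preserves path stability, but path stability does not determine the best stability in an equivalence class. For kernel machines, the worst-case loss is exactly a square root. A normalized form of Ivanov's method achieves it, and KRR shows that no labelling can guarantee more. For the Lasso, nothing can be guaranteed.

Our lower bounds concern deterministic algorithms, as in~\cite{AK}. They use a dimension proportional to $n$ and very ill-conditioned designs, and the loss in Theorem~\ref{th:all} depends on $n$. We leave open the exact dependence on the dimension and the condition number, the effect of randomized tuning, and whether the logarithm in Theorem~\ref{th:smooth} is needed.

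\appendix

\section{Proof of Theorem~\ref{th:smooth}}\label{app:smooth}

Let $W$ be the centred Gaussian process on $\h$ with $\mathbb E\,W(f)W(g)=\langle f,g\rangle$. We use Dudley's inequality in the following form, obtained by integrating its tail version~\cite[Section~8.1]{Ver}. If $S\subset\h$ lies in the ball of radius $\rho$ and can be covered by $N(\zeta)$ sets of diameter at most $\zeta$, then
\begin{equation}\label{eq:dudley}
\Big\|\sup_{f\in S}|W(f)|\Big\|_{L_6}\le C\Big(\rho+\int_0^{2\rho}\sqrt{\log N(\zeta)}\,d\zeta\Big).
\end{equation}
The integral is finite for all sets below, and we use continuous versions of $W$ on them. By~\eqref{eq:pyth}, a part of $\Pi_Z$ on which $\|f\|^2$ stays in an interval of length $l$ has diameter at most $\sqrt l$ and satisfies $N(\zeta)\le\lceil l/\zeta^2\rceil$.

Let $\B$ be the algorithm of Theorem~\ref{th:upper}(a). Fix $\lambda$ and write $f_Z=\B(\lambda,Z)$. For $Z\in\D$ and a constant $\Lambda>0$, put
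$$V_Z=\sup_{f\in\Pi_Z}\{W(f)-\Lambda\,q_Z(f)\},\qquad q_Z(f)=\big|\|f\|^2-\|f_Z\|^2\big|.$$
For a square-integrable variable $V$, define $J(V)\in\h$ by $\langle J(V),g\rangle=\mathbb E(V\,W(g))$. The map $J$ is linear, has norm at most one, and satisfies $J(W(f))=f$. Set $\CC(\lambda,Z)=J(V_Z)$ on $\D$, and $\CC=\B$ elsewhere.

\textbf{Distance to $\B$.} Let $X_l=\sup\{|W(f-f_Z)|:f\in\Pi_Z,\ q_Z(f)\le l\}$. By~\eqref{eq:dudley}, $\|X_l\|_{L_6}\le C\sqrt l$. The variable $U=V_Z-W(f_Z)$ is nonnegative. If $U>y>0$, then some $f\in\Pi_Z$ has $W(f-f_Z)>y+\Lambda q_Z(f)$. The right-hand side lies in $[2^ky,2^{k+1}y)$ for some $k\ge0$, and then $X_{2^{k+1}y/\Lambda}>2^ky$. Markov's inequality gives
$$\mathbb P(U>y)\le C\sum_{k\ge0}\frac{(2^{k+1}y/\Lambda)^3}{(2^ky)^6}\le\frac C{(\Lambda y)^3}.$$
Hence $\|\CC(\lambda,Z)-f_Z\|\le\|U\|_{L_2}\le C_0/\Lambda$ for an absolute constant $C_0$. We take $\Lambda=C_0/\eps$.

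\textbf{Stability.} Let $Z,Z'\in\D$ be neighbours. By~\eqref{eq:sync} with $h=2R\delta$, the squared norms of $f_Z$ and $f_{Z'}$ differ by at most $3R\delta$. So $|q_Z(f)-q_{Z'}(g)|\le5R\delta$ whenever $f\in\Pi_Z$, $g\in\Pi_{Z'}$ and $\|f-g\|\le\delta$. Let $S$ be the set of differences $f-g$ of such pairs. Every point of either path belongs to such a pair, so
$$|V_Z-V_{Z'}|\le5\Lambda R\delta+\sup_S|W|.$$
The set $S$ lies in the ball of radius $\delta$ and has $N(\zeta)\le\lceil4R^2/\zeta^2\rceil^2$. By~\eqref{eq:dudley},
$$\|\CC(\lambda,Z)-\CC(\lambda,Z')\|\le\|V_Z-V_{Z'}\|_{L_2}\le5C_0R\delta/\eps+C\delta\sqrt{\log(eR/\delta)}.$$
This is the required bound. \epf

\section{Proof of Theorem~\ref{th:lasso}}\label{app:lasso}

Take $K=n$ and $r=2$. Define $a,b\in\R^K$ by $a_j=1-j^2/(4K^2)$ and $b_j=1-j/K$. Let $\Gamma(0)=0$ and $\Gamma(j)=e_j/a_j$, with $\Gamma$ affine between integers. Since $3/4\le a_j\le1$, we have $\|\Gamma\|_1\le4/3$.

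The functional $f\mapsto\sum_{j\ge i}a_jf_j$ has norm at most one and takes the value $[s-i+1]$ at $\Gamma(s)$. So $\|\Gamma(s)-\Gamma(t)\|_1$ is at least the largest overlap of $[s,t]$ with an interval $[i-1,i]$, which is at least $\min(1,|s-t|/2)$. We may therefore take $\psi(x)=2x$ for $x<1$, and $\psi(x)=K$ otherwise.

To a block with amplitude $u$ and exponents $p_1<p_2$, attach the two examples $(\sqrt{d_1}\,a,\sqrt{d_1}\,u)$ and $(\sqrt{d_2}\,b,0)$. Here $d_i=\tau^{p_i}$ with $0<\tau<1$, and the inputs are supported on that block. The four resulting examples determine the configuration, and each move of the cycle replaces one of them. With $\mu=2\lambda$, the Lasso splits into one problem for each block:
\begin{equation}\label{eq:block}
\min_{f\in\R^K}\ d_1(u-\langle a,f\rangle)^2+d_2\langle b,f\rangle^2+2\mu\|f\|_1.
\end{equation}

\textbf{The path of one block.} The solution is $0$ when $\mu\ge ud_1a_1$, in particular when $u=0$. Assume $u>0$. A vector $f\ge0$ solves~\eqref{eq:block} if the numbers
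$$g_j=d_1(u-\langle a,f\rangle)a_j-d_2\langle b,f\rangle b_j$$
satisfy $|g_j|\le\mu$, with $g_j=\mu$ on the support of $f$.

For $0\le\theta\le1/2$, put $m_j(\theta)=a_j-\theta b_j>0$ and $m(\theta)=\max_jm_j(\theta)\ge3/4$. Let $\theta_0=0$ and $\theta_j=(2j+1)/(4K)<1/2$ for $1\le j<K$. Then $m_{j+1}(\theta)-m_j(\theta)=(\theta-\theta_j)/K$. So the maximum is attained only at $j$ when $\theta_{j-1}<\theta<\theta_j$, and only at $j$ and $j+1$ when $\theta=\theta_j$.

Let $(s,\theta)$ run from $(1,0)$ to $(K,\theta_{K-1})$ along the monotone polygon formed by the segments $\{j\}\times[\theta_{j-1},\theta_j]$ and $[j,j+1]\times\{\theta_j\}$, $1\le j<K$. Along it, $\Gamma(s)$ is supported on maximizers of $m_j(\theta)$, and $\langle a,\Gamma(s)\rangle=1$. The function $H(s)=\langle b,\Gamma(s)\rangle$ is at most $1$ and decreases strictly to $0$, because $(1-t)/(1-t^2/4)$ decreases strictly on $[0,1]$. With $\kappa=d_2/d_1\le\tau$, put
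$$f=u\rho\,\Gamma(s),\qquad\rho=\frac\theta{\theta+\kappa H(s)},\qquad\xi=\frac{ud_2H(s)}{\theta+\kappa H(s)}.$$
Then $d_1(u-\langle a,f\rangle)=\xi$ and $d_2\langle b,f\rangle=\theta\xi$, so $g_j=\xi m_j(\theta)$. Hence $f$ solves~\eqref{eq:block} for $\mu=\xi m(\theta)$.

Along the polygon, $\theta/H(s)$ increases strictly and $m(\theta)$ does not increase. So $\rho$ increases from $0$ to $1$, while $\mu$ decreases continuously and strictly from $ud_1a_1$ to $0$. We have thus described the whole path.

The solution is unique. All solutions have the same fitted values, hence the same $g_j$, so they are supported on the one or two maximizers of $m_j(\theta)$. The corresponding columns $(a_j,b_j)$ are linearly independent, since the ratios $b_j/a_j$ are distinct.

As $\rho$ and $s$ are monotone, the path of one block has length at most $4/3+8K/3\le3K$. It lies in the ball of radius $4/3$.

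\textbf{The limit $\tau\to0$.} While $\theta<\theta_1$, the solution runs along the segment from $0$ to $u\Gamma(1)$. From then on, $1-\rho\le\tau/\theta_1$. So the path of the block tends to $u\Gamma$ in Fr\'echet distance.

The solution is $0$ for $\mu\ge d_1$. Also $\mu=\xi m(\theta)\ge ud_2H(s)/2$, so $\mu\le\tau d_2$ forces $uH(s)\le2\tau$. On that range the solution therefore tends uniformly to $u\Gamma(K)$. When $uv\ne0$, the weight $d_1$ of the later block is at most $\tau$ times the weight $d_2$ of the earlier one. In the limit, the earlier block thus finishes before the later one starts.

There are finitely many configurations, so for small $\tau$ each multiset has the model of its configuration. Lemma~\ref{lem:cycle} gives (i), (ii) and a swap of length $4K+12\le5K$. By Lemma~\ref{lem:swap} with $k=1$, either $\beta+2\eps'\ge1$ or $K/2\le10K(\beta+2\eps')$. In both cases $\beta+2\eps\ge1/20-2/K\ge1/40$. \epf

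\section{Proof of Theorem~\ref{th:all}}\label{app:all}

Take $K=n$, $\tau=K^{-4}$ and $\eta=K^{-2}$, and let $\Gamma$ be the staircase. Let $S\subset[-1,1]^2$ be the finite set of empirical means of the members of $\D$. For $s\in S$, put
$$u_s=[4|s_2|+4s_1-2],\qquad v_s=[4|s_2|-4s_1-2],\qquad w_s=K^{-1/2}(u_s,\dots,u_s,v_s,\dots,v_s).$$
Note that $u_sv_s=0$ when $|s_2|\le1/2$.

If $s_2\ge0$, let $D_s=\mathrm{diag}(\tau,\tau^2,\dots,\tau^{2K})$ and $P_s=P^+_{u_s,v_s}$. If $s_2<0$, exchange the two blocks of this matrix and let $P_s=P^-_{u_s,v_s}$. Let $Q_s(w)=\langle w-w_s,D_s(w-w_s)\rangle$. The minimizer of $Q_s(w)+\lambda\|w\|^2$ is $w_s(\lambda)=(D_s+\lambda)^{-1}D_sw_s$. It has norm at most $\sqrt2\min(1,1/\lambda)$. By Lemma~\ref{lem:diag}, the curve $w_s(\cdot)$ is within Fr\'echet distance $\sqrt2\eta$ of $P_s$.

\textbf{The loss.} For $f=(\theta,w)\in\R^2\times\R^{2K}$ and a large constant $M$, define
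$$c(f,z)=2M\|\theta-\eta z\|^2+\max_{s'\in S}\big\{Q_{s'}(w)-M\|\theta-\eta s'\|^2\big\}.$$
Moving the first term inside the maximum shows that $c(\cdot,z)$ is a maximum of convex quadratics, so it is convex and continuous.

Let $Z\in\D$ have mean $s$. Up to an additive constant, its empirical risk is given by the same formula with $s$ in place of $z$. Keeping only $s'=s$ in the maximum bounds the regularized objective from below by
$$M\|\theta-\eta s\|^2+Q_s(w)+\lambda\|f\|^2,$$
which is minimal at $f_\lambda=\big(\frac M{M+\lambda}\eta s,\ w_s(\lambda)\big)$.

Evaluate the terms of the maximum at $f_\lambda$ and let $M\to\infty$. Uniformly in $\lambda\le1/\eta$, the term $s'=s$ stays bounded and all others tend to $-\infty$. Since $S$ is finite, one value of $M$ makes the lower bound an equality at $f_\lambda$ for all $s\in S$ and $\lambda\le1/\eta$. Then $\A(\lambda,Z)=f_\lambda$ on this range.

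For $\lambda\ge1/\eta$, inequality~\eqref{eq:pyth} gives $\|\A(\lambda,Z)\|\le\|f_{1/\eta}\|\le2\eta$. Hence $\|\A(\lambda,Z)-(0,w_s(\lambda))\|\le4\eta$ for all $\lambda$. As $6\eta<1/K$, the set $Z$ has model $P_s$, and its path lies in the ball of radius $2$.

\textbf{Path stability.} The means of two neighbours satisfy $\|s-s'\|_\infty\le2/(n-1)$, so each amplitude changes by at most $16/(n-1)$. If the two models have different signs, then $|s_2|\le1/2$ and $u_sv_s=0$. By~\eqref{eq:models}, the two paths are in all cases at Fr\'echet distance at most
$$\frac43\cdot\frac{32}{n-1}+\frac2n<\frac{50}n.$$

\textbf{The swap.} Let $Z^\pm$ be the training sets of size $n$ with means $(\sigma,\pm1)$, where $\sigma$ is $0$ or $1/n$ according to the parity of $n$. Starting from $Z^+$ and changing one example at a time, set all first coordinates to $+1$, then set all second coordinates to $-1$, and then restore the first coordinates. This chain reaches $Z^-$ in at most $3n$ steps, with $u_s=1$ throughout. Setting the first coordinates to $-1$ instead gives a chain with $v_s=1$ throughout. These two chains form a swap of length at most $10K$, and Lemma~\ref{lem:stair} concludes. \epf

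\end{document}
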